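\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}

\title{Tight Bounds for Deterministic Truthful Scheduling\\ on Hyperstars with Dummy Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $2.755$ lower bound of Giannakopoulos, Hammerl and Po\c{c}as for truthful makespan minimization uses instances of a special shape. Two of the $n$ machines can run every proper task, each other machine can run just one, and every machine has a dummy task of her own. We show that the best ratio of a deterministic truthful mechanism on instances of this shape is at most $2+\sqrt2\approx3.414$, and converges to this value as $n\to\infty$. With $k$ general-purpose machines in place of two, the limit is $1+\frac{k+\sqrt{k^2+4}}{2}$.

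The proof rests on an exact trade-off for the same instances without dummy tasks, known as hyperstars. Load guarantees $\alpha_1,\dots,\alpha_k$ for the general-purpose machines and $\beta$ for the others can be met by deterministic truthful mechanisms, for all $n$, if and only if $\sum_i1/\alpha_i+1/\beta\le1$. In particular, for every $k$, the ratio $k+1$ of the Hybrid mechanism of Christodoulou, Koutsoupias and Kov\'acs is optimal as $n\to\infty$.
\end{abstract}

\section{Introduction}

In the scheduling problem of Nisan and Ronen~\cite{NR}, tasks have to be assigned to $n$ unrelated machines whose processing times are private. A mechanism collects reports, chooses an allocation, and pays the machines so that none of them gains by lying. Its quality is the worst-case ratio between its makespan and the optimal one.

The VCG mechanism has ratio $n$, and for two decades all general lower bounds were constants: $2$ in~\cite{NR}, $1+\sqrt2$ by Christodoulou, Koutsoupias and Vidali~\cite{CKV}, $1+\phi\approx2.618$ by Koutsoupias and Vidali~\cite{KV}, $2.755$ by Giannakopoulos, Hammerl and Po\c{c}as~\cite{GHP}, and $3$ by Dobzinski and Shaulker~\cite{DS}. Christodoulou, Koutsoupias and Kov\'acs then proved $1+\sqrt{n-1}$~\cite{CKKsqrt} and finally $n$~\cite{CKKproof}. The last proof needs instances in which every two machines compete for very many tasks.

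The instances of~\cite{GHP} are much sparser. They have $2n-1$ tasks, and only two machines, the \emph{roots}, compete for more than one. Every other machine, a \emph{leaf}, competes with the roots for a single task. Each machine also has a \emph{dummy} task that nobody else can run. The authors of~\cite{GHP} optimize the two parameters of their cost matrix and show that $2.755$ is the most their case analysis can give. How much can \emph{any} argument give on instances of this shape?

This question belongs to the study of restricted eligibility begun in~\cite{CKKgraphs}. There, instances with $k$ roots, single-task leaves and no dummy tasks are called \emph{hyperstars}. The Hybrid mechanism of that paper has ratio $k+1$ on them, which is shown to be optimal for $k=1$. For larger $k$, the best lower bound we know of is $k$, from applying~\cite{CKKproof} to the roots. It is remarked in~\cite{CKKgraphs} that the construction of~\cite{GHP} uses a hyperstar with two roots, for which Hybrid has ratio $3$. That bound does not cover the dummy tasks of the leaves, however, and we will see that they raise the answer above $3$.

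We consider only deterministic mechanisms. For randomized and fractional mechanisms on unrestricted instances, a lower bound of $\frac{n+1}{2}$ was recently obtained in~\cite{ACKKS,WXZ}.

\subsection{Our Results and Techniques}

Our main result (Theorem~\ref{th:main}) is that the optimal ratio on hyperstars with $k$ roots and dummy tasks converges, as the number of leaves grows, to
\begin{equation}\label{eq:rho}
\rho_k=1+\frac{k+\sqrt{k^2+4}}{2},\qquad\text{the solution $\rho>1$ of}\qquad \frac k\rho+\frac1{\rho-1}=1 .
\end{equation}
Thus $\rho_k-1$ is the $k$-th metallic mean. For one root it is the golden ratio, so a single root cannot improve on the bound of~\cite{KV}. For two roots we get $\rho_2=2+\sqrt2$. Hence, by changing only the finite entries in the matrices of~\cite{GHP}, the bound $2.755$ can be raised to $2+\sqrt2$ and no further. Our lower bound needs a very large number of leaves, which we do not estimate. For small $n$ we give only upper bounds; see Table~\ref{tab}.

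\begin{table}[t]
\centering
\begin{tabular}{lccccccc}
\toprule
$n$ & 3 & 4 & 5 & 6 & 7 & 8 & $\infty$\\
\midrule
Lower bound of \cite{GHP} & 2.414 & 2.618 & 2.711 & 2.739 & 2.746 & 2.750 & 2.755\\
Lower bound, this paper & -- & -- & -- & -- & -- & -- & $2+\sqrt2$\\
Upper bound, this paper & 2.619 & 3 & 3.148 & 3.270 & 3.317 & 3.360 & $2+\sqrt2$\\
\bottomrule
\end{tabular}
\caption{Bounds for deterministic truthful mechanisms on $n\times(2n-1)$ cost matrices with infinite entries in the same positions as in~\cite{GHP}. The upper bounds for finite $n$ come from Lemma~\ref{lem:finite} and are rounded up.}
\label{tab}
\end{table}

We derive~\eqref{eq:rho} from a finer statement about hyperstars without dummy tasks (Theorem~\ref{th:tradeoff}). Suppose that root $i$ must finish within $\alpha_i$ times the optimal makespan, and every leaf within $\beta$ times. This can be done truthfully for every number of leaves if and only if
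\begin{equation}\label{eq:tradeoff}
\frac1{\alpha_1}+\dots+\frac1{\alpha_k}+\frac1\beta\le1 .
\end{equation}
So all the leaves together count exactly as one more root. Taking equal guarantees shows that the bound $k+1$ of~\cite{CKKgraphs} is tight for every $k$. Without leaves, the proof shows that in the unrestricted model the guarantees achievable for all numbers of tasks are those with $\sum_i1/\alpha_i\le1$ (Theorem~\ref{th:unrestricted}). The case of equal $\alpha_i$ is the theorem of~\cite{CKKproof}, which we do not use.

The upper bounds are simple. They are Hybrid mechanisms in the sense of~\cite{CKKgraphs}, with suitable weights. The lower bound builds on several known ideas. Dummy tasks come from~\cite{CKV}. Geometrically decreasing costs, and the device of looking at the largest task that a root loses, come from~\cite{KV} and are also central to~\cite{GHP}. From~\cite{CKKproof} we take large random pools of tasks that are free for one of two machines, an area argument for opposite thresholds, and the plan of showing that one machine wins many tasks at once just below their separate thresholds.

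The new difficulty is that our tasks are contested by three machines. A task stays between two roots only while their costs are small, and may escape to its leaf afterwards. The two-machine characterization used in~\cite{CKKproof} and the Laplace-transform argument of~\cite{ACKKS} concern tasks that stay between two machines at all costs. We replace them by a local statement (Lemma~\ref{lem:stable}), whose proof perturbs only three small tasks at a time. It resamples their costs and uses the fact that thresholds are piecewise linear with integer slopes. Its first step is close in spirit to the padding arguments of~\cite{ACKKS,WXZ}.

\section{Notation and Preliminaries}

\subsection{Hyperstars}

An instance is a matrix $t$, where $t_{ie}\ge0$ is the cost of task $e$ for machine $i$. An entry $\infty$ means that $i$ cannot run $e$. The positions of these entries are fixed and public, and all other entries are private. The \emph{load} of a machine is the total cost of her tasks, the \emph{makespan} is the largest load, and $\opt(t)$ is the least possible makespan.

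\begin{definition}
A \emph{hyperstar} has $k\ge1$ roots, $N$ leaves, and one \emph{proper} task for each leaf. This task can be run by that leaf and by all the roots. There may be further proper tasks, which all roots and no leaves can run. A hyperstar \emph{with dummy tasks} has in addition, for each machine, one task that only she can run.
\end{definition}

The number of further proper tasks does not affect our results. The instances of~\cite{GHP} have $k=2$, $N=n-2$, one further proper task, and dummy tasks.

\subsection{Truthfulness and Thresholds}

A (deterministic) mechanism maps reported costs to an allocation and payments. It is \emph{truthful} if, whatever the others report, each machine maximizes her payment minus her true load by reporting her true costs. We use the following standard consequence of weak monotonicity.

\begin{lemma}[see {\cite[Lemma 1]{GHP}}]\label{lem:mon}
Suppose that one machine strictly lowers her costs on some tasks that she gets, strictly raises them on some tasks that she does not get, and changes nothing else except possibly the cost of her dummy task. Then a truthful mechanism still gives her all of the former tasks and none of the latter.
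\end{lemma}

Fix a machine and the reports of all others. By truthfulness, her payment $\pi(S)$ depends only on the bundle $S$ she receives. Put $\pi(S)=-\infty$ if she never receives $S$. On report $r$ she gets a bundle attaining
\[V(r)=\min_S\Big(\sum_{e\in S}r_e-\pi(S)\Big).\]
As a function of any single coordinate, $V$ is continuous and piecewise linear, with slopes in $\{0,1\}$ and at most one breakpoint.

Let $H>0$ be a constant, to be fixed in Section~\ref{sec:lower}, and write $\one_e$ and $\one_S$ for indicator vectors. For a report $r$ with $r_e=0$, the \emph{threshold} of task $e$ is
\[\theta_e(r)=V(r+H\one_e)-V(r)\in[0,H].\]
For $x\in[0,H]$, the report $r+x\one_e$ wins $e$ if $x<\theta_e(r)$, and does not win it if $x>\theta_e(r)$. The function $\theta_e$ is $1$-Lipschitz in each coordinate.

\subsection{Approximation Ratio and Load Guarantees}

A mechanism has \emph{ratio} $\rho$ if its makespan is at most $\rho\cdot\opt(t)$ on every instance $t$.

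\begin{definition}
Let $\alpha_1,\dots,\alpha_k,\beta$ be positive reals. A mechanism for a hyperstar has \emph{guarantee} $(\alpha,\beta)$ if, on every instance $t$, the load of root $i$ is at most $\alpha_i\opt(t)$, and no leaf gets a proper task that costs her more than $\beta\,\opt(t)$.
\end{definition}

\section{Upper Bound}\label{sec:upper}

Let $\ell_e$ be the cost of proper task $e$ for its leaf. Take positive weights $u_1,\dots,u_k$ and $w_1,\dots,w_N$, and let $w_0=0$. Following~\cite{CKKgraphs}, we choose an allocation that minimizes
\begin{equation}\label{eq:hybrid}
\sum_{i=1}^k u_i\cdot(\text{load of root }i)+w_{|T|}\max_{e\in T}\ell_e ,
\end{equation}
where $T$ is the set of proper tasks given to leaves and the empty maximum is $0$. Ties are broken by a fixed order on allocations.

This rule is truthful, with or without dummy tasks. Root $i$ is paid $-1/u_i$ times the sum of the other terms of~\eqref{eq:hybrid}, so she wants~\eqref{eq:hybrid} minimized. The dummy cost of a leaf is ignored. If she lowers $\ell_e$, the objective does not increase on allocations that give her $e$, and is unchanged on the others. So she cannot lose $e$ by lowering $\ell_e$, and it suffices to pay her the critical value of $\ell_e$ when she gets $e$. This value is finite because the weights are positive.

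\begin{lemma}\label{lem:upper}
If \eqref{eq:tradeoff} holds, then every hyperstar with $k$ roots, with or without dummy tasks, has a truthful mechanism with guarantee $(\alpha,\beta)$.
\end{lemma}
\begin{proof}
Take $u_i=1/\alpha_i$ and $w_1=\dots=w_N=1/\beta$. On a makespan-optimal allocation, \eqref{eq:hybrid} is at most $\opt$. Hence each of its terms is at most $\opt$ on the chosen allocation.
\end{proof}

For a fixed number of leaves it helps to let the weight depend on $|T|$.

\begin{lemma}\label{lem:finite}
Let $\beta\ge1$, let all $u_i=1$, and define
\[w_p=\frac1\beta\max_{0\le p'<p}\big(\min\{k,p-p'\}+w_{p'}\big)\qquad(1\le p\le N).\]
On a hyperstar with dummy tasks, the rule~\eqref{eq:hybrid} has ratio $\max\{k+w_N,\,1+\beta\}$.
\end{lemma}
\begin{proof}
The $w_p$ are nondecreasing, so comparison with an optimal allocation bounds the load of every root by $(k+w_N)\opt$.

Let $T$ and $T^*$ be the sets of proper tasks given to leaves by the mechanism and by an optimal allocation. Suppose that $\max_{e\in T}\ell_e>\beta\,\opt$. Then $p'=|T\cap T^*|$ is smaller than $p=|T|$. Move the tasks of $T\setminus T^*$ to the roots that run them in the optimum. This changes~\eqref{eq:hybrid} by at most
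\[\big(\min\{k,p-p'\}+w_{p'}\big)\opt-w_p\max_{e\in T}\ell_e<0,\]
a contradiction. A dummy task adds at most $\opt$ to the load of a leaf.
\end{proof}

The finite-$n$ entries in the last row of Table~\ref{tab} follow by taking $k=2$, $N=n-2$, and solving $\beta=1+w_N$.

\section{Lower Bound}\label{sec:lower}

We first treat hyperstars without dummy tasks. Assume that a truthful mechanism has a guarantee $(\alpha,\beta)$ that violates~\eqref{eq:tradeoff}. We will reach a contradiction once $N$ exceeds a bound that depends only on $\alpha$ and $\beta$.

Put $u_i=1/\alpha_i$ and $U=\sum_iu_i$, so that $U+1/\beta>1$. By weakening the guarantee if necessary, we may assume $\beta>1$. Choose $b>\beta$ with $U+1/b>1$, that is, $U\sum_{j\ge0}b^{-j}>1$. Then choose $J$ such that
\[UZ>1,\qquad\text{where } z_j=b^{-j}\text{ and } Z=z_0+\dots+z_J .\]
Let $K=\max\{1,\alpha_1,\dots,\alpha_k\}$ and $H=5K$. Choose, in this order, $\varepsilon\in(0,\frac13)$, $L>0$ and $\eta\in(0,\varepsilon z_J]$ with
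\begin{gather}
(1-3\varepsilon)ZU^2-2\varepsilon-2\varepsilon U^2>U,\label{eq:eps}\\
2L-\ln^2K\ge(1-\varepsilon)(2L+1),\label{eq:L}\\
\beta(z_J+3\eta)<bz_J.\label{eq:eta}
\end{gather}
Lemma~\ref{lem:large} will impose one more upper bound on $\eta$. The last parameter is a large integer $q$. All limits below are for $q\to\infty$, and are uniform over mechanisms.

Let $a=\eta\exp(-L)$, and let $\nu$ be the probability distribution on $(0,\eta]$ with density $c\cdot\max\{s,a\}^{-2}$, where $c$ is the normalizing constant. Its mean is $\mu=c(L+\frac12)$. Let $\nu_q$ be the law of a sample from $\nu$ rounded up to a multiple of $\eta/q$. Its largest atom tends to $0$. Since $\nu_q$ has finite support, we need no measurability assumption on the mechanism.

\paragraph{The base instance.}
We define a random instance $t^0$ whose tasks are divided into \emph{levels} $0,\dots,J$. A task of level $j$ costs $bz_j$ for its leaf. Each task $e$ costs $0$ for one root $o(e)$, called its \emph{owner}. Level $j$ consists of the following tasks.
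\begin{itemize}
\item Each root owns one \emph{solo} task, which costs $H$ for the other roots.
\item Each pair of roots has a \emph{pool} of $q$ tasks. For each task $e$ of the pool, a fair coin makes one of the two roots its owner and the other its \emph{rival}. The cost for the rival is the \emph{size} $s_e$, drawn from $\nu_q$. The cost for the remaining roots is $H$.
\end{itemize}
All these choices are independent. For $k=2$, level $j$ may look as follows, with the solo tasks on the left:
\[
\left[\begin{array}{cc|cccc}
0&H&0&s_2&0&\cdots\\
H&0&s_1&0&s_3&\cdots\\ \hline
bz_j&\infty&\infty&\infty&\infty&\cdots\\
\infty&bz_j&\infty&\infty&\infty&\cdots\\
\infty&\infty&bz_j&\infty&\infty&\cdots\\
\vdots&\vdots&\vdots&\ddots&&
\end{array}\right].
\]
The construction uses $(J+1)\big(k+\binom k2q\big)$ leaves. Any other task of the hyperstar gets cost $0$ on all machines that can run it, and is ignored from now on.

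Call a set of pool tasks \emph{balanced} if, for every level $j$ and all roots $i\ne g$, its tasks of level $j$ with owner $i$ and rival $g$ have total size at most $z_j$. The next lemma holds for every realization of $t^0$.

\begin{lemma}\label{lem:confine}
Fix a root $i$, a level $j$ and a balanced set $W$. Let $t$ be obtained from $t^0$ by changing the costs of $i$ on some of the following tasks that she owns:
\begin{itemize}
\item tasks of $W$ of level at least $j$, to any values;
\item her solo task of any level $j'\ge j$, to a value of at most $z_{j'}$;
\item $p\le3$ further pool tasks of level $j$, to any values.
\end{itemize}
Then $\opt(t)\le z_j+p\eta$. On $t$, the mechanism gives every root a load below $H$, and gives no task of level $j$ to its leaf.
\end{lemma}
\begin{proof}
Give the changed tasks of level greater than $j$ to their leaves, at cost at most $bz_{j+1}=z_j$ each. Give the changed pool tasks of level $j$ to their rivals, and all other tasks to their owners. The makespan is at most $z_j+p\eta\le4$. So the mechanism loads each root by at most $4K<H$. Finally, \eqref{eq:eta} gives $\beta\,\opt(t)<bz_j$.
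\end{proof}

For a pool task $e$, let $\psi_e$ be its threshold for its owner in $t^0$. Suppose the owner changes only her cost for $e$, to $x$. Then the optimum is at most $\min\{x,s_e\}$, and by Lemma~\ref{lem:confine} the task goes to its owner or its rival. The owner cannot get it if $x>Ks_e$, and the rival cannot get it if $x<s_e/K$. Therefore
\begin{equation}\label{eq:psi}
s_e/K\le\psi_e\le Ks_e .
\end{equation}
For a solo task $e$ of level $j$ we simply define $\psi_e=z_j$.

\paragraph{The active tasks.}
From each pool of level $j$, \emph{select} a uniformly random list of
\[D_j=\lfloor2(1-\varepsilon)z_j/\mu\rfloor\]
distinct tasks, independently of everything else. The selected tasks and the solo tasks are \emph{active}. Their number $d$ does not depend on $q$. Put
\[\delta=\varepsilon/d,\qquad \Psi=\sum_{e\text{ active}}u_{o(e)}^2\,\psi_e .\]

Let $\B_{i,j}$ be the set of nonnegative vectors $r$ that are supported on the active tasks of level at least $j$ owned by $i$, and satisfy $r_e\le H$ on selected tasks and $r_e\le z_{j'}$ on a solo task of level $j'$. Write $t^i[r]$ for the instance obtained by adding $r$ to row $i$ of $t^0$. From now on, $\theta_e(r)$ denotes the threshold of $e$ for root $i$ in $t^i[r]$. A selected task $e$ of level $j$ with owner $i$ is \emph{stable} if
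\[\theta_e(r)\ge\psi_e-\delta\qquad\text{for all }r\in\B_{i,j}\text{ with }r_e=0 .\]

We need two facts: thresholds are large on average, and they survive when other active tasks become expensive.

\begin{lemma}\label{lem:large}
If $\eta$ is small enough, then for all large $q$,
\[\E\big[\Psi\cdot\one\{\text{the selected set is balanced}\}\big]\ge(1-3\varepsilon)ZU^2-\varepsilon .\]
\end{lemma}

\begin{lemma}\label{lem:stable}
The probability that the selected set is balanced and contains a task that is not stable tends to $0$.
\end{lemma}

Their proofs are postponed to Sections~\ref{sec:large} and~\ref{sec:stable}. We first use them to finish the argument.

\subsection{Overloading a Root}

We always have $0\le\Psi\le U^2dH$, and this bound does not depend on $q$. So, for large $q$, the two lemmas provide an outcome in which the selected set is balanced, all selected tasks are stable, and
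\begin{equation}\label{eq:Psi}
\Psi\ge(1-3\varepsilon)ZU^2-2\varepsilon .
\end{equation}
Fix this outcome and a root $i$. Define $r\in\B_{i,0}$ by $r_e=\max\{\psi_e-2\delta,0\}$ on the active tasks that $i$ owns. We claim that on $t^i[r]$ she gets every task with $r_e>0$.

Suppose not, and let $S\ne\emptyset$ be the set of such tasks that she does not get. Let $r'_e=r_e+\delta/2$ on $S$ and $r'_e=0$ elsewhere. By Lemma~\ref{lem:mon}, she gets no task of $S$ on $t^i[r']$. Let $j$ be the smallest level that occurs in $S$, and take $e\in S$ of that level. Then $r'\in\B_{i,j}$.

\medskip\noindent\textbf{Case 1: $e$ is a solo task.}
By Lemma~\ref{lem:confine}, on $t^i[r']$ the task goes neither to its leaf nor to a root for whom it costs $H$. So it goes to $i$, a contradiction.

\medskip\noindent\textbf{Case 2: $e$ is a selected task.}
By stability, $\theta_e(r'-r'_e\one_e)\ge\psi_e-\delta>r'_e$. Again $e$ goes to $i$, a contradiction.

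\medskip
This proves the claim. Lemma~\ref{lem:confine} gives $\opt(t^i[r])\le z_0=1$, so the guarantee of root $i$ implies
\[\alpha_i\ge\sum_e r_e\ge\sum_{e\text{ active},\ o(e)=i}\psi_e-2\varepsilon .\]
Multiply by $u_i^2$ and sum over $i$. Since $u_i^2\alpha_i=u_i$, we get $U\ge\Psi-2\varepsilon U^2$. Together with~\eqref{eq:Psi}, this contradicts~\eqref{eq:eps}.

\subsection{Main Result}

The contradiction just obtained and Lemma~\ref{lem:upper} prove the trade-off.

\begin{theorem}\label{th:tradeoff}
Consider hyperstars with $k$ roots, $N$ leaves and no dummy tasks. If $\sum_i1/\alpha_i+1/\beta\le1$, then for every $N$ some deterministic truthful mechanism has guarantee $(\alpha,\beta)$. Otherwise, for all sufficiently large $N$, none has.
\end{theorem}

\begin{theorem}\label{th:main}
Fix $k\ge1$, and let $\rho_k=1+\frac{k+\sqrt{k^2+4}}2$. Every hyperstar with $k$ roots and dummy tasks has a deterministic truthful mechanism with ratio $\rho_k$. For every $\rho<\rho_k$, no such mechanism has ratio $\rho$ once the number of leaves is large enough. Without dummy tasks, both statements hold with $k+1$ in place of $\rho_k$.

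In particular, on instances of the shape used in~\cite{GHP}, the optimal ratio converges to $2+\sqrt2$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Without dummy tasks, apply Theorem~\ref{th:tradeoff} with all guarantees equal.

With dummy tasks, \eqref{eq:rho} lets us apply Lemma~\ref{lem:upper} with $\alpha_i=\rho_k$ and $\beta=\rho_k-1$. The dummy task of a leaf costs at most $\opt$, so the ratio is $\rho_k$.

Conversely, let a truthful mechanism have ratio $\rho<\rho_k$. As $\rho_k>2$, we may assume $\rho>2$. Setting all dummy costs to $0$ gives a truthful mechanism for the hyperstar without dummy tasks. We claim that it has the guarantee $\alpha_i=\rho$, $\beta=\rho-1$. Only the leaves need checking.

Suppose that on some instance $t$ a leaf gets her proper task at a cost $\ell>(\rho-1)\opt(t)$. Pick $y>\opt(t)$ and $\ell'$ with $(\rho-1)y<\ell'<\ell$. Change her dummy cost to $y$ and her proper cost to $\ell'$. By Lemma~\ref{lem:mon} she keeps the task, so her load exceeds $\rho y$. On the other hand, $\ell>\opt(t)$, so an optimal allocation for $t$ does not give her this task. On the new instance that allocation has makespan $y$. This contradicts the ratio $\rho$ and proves the claim.

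Since $k/\rho+1/(\rho-1)>1$, Theorem~\ref{th:tradeoff} rules out this guarantee for large $N$.
\end{proof}

\begin{theorem}\label{th:unrestricted}
Let $\alpha_1,\dots,\alpha_n>0$, and consider $n$ unrelated machines with no restriction on eligibility. There are deterministic truthful mechanisms, for all numbers of tasks, that always load each machine $i$ by at most $\alpha_i\opt$ if and only if $\sum_i1/\alpha_i\le1$.
\end{theorem}
\begin{proof}
Regard all machines as roots. For sufficiency, minimize $\sum_i(\text{load of }i)/\alpha_i$, as in Lemma~\ref{lem:upper}. For necessity, suppose that $U>1$, and run the construction with $J=0$, so that $Z=1$ and $UZ>1$. Omit the leaves, the parameters $b$ and $\beta$, and condition~\eqref{eq:eta}. Leaves enter the argument only through Lemma~\ref{lem:confine}, and for $J=0$ the allocation in its proof does not use them.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:large}}\label{sec:large}

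Fix a task $e$ in a pool of the roots $i$ and $g$, and condition on the owners and sizes of all other pool tasks. For $y\in[0,L]$, let $a\exp(h_i(y))$ be the value of $\psi_e$ when $i$ is the owner and the size before rounding is $a\exp(y)$. Define $h_g$ in the same way, with $g$ as the owner. Both are step functions. By~\eqref{eq:psi}, both are at least $y-\ln K$, so the negative part of each has integral at most $\frac12\ln^2K$.

Let $x,y\in[0,L]$. Consider the instance in which $e$ costs $a\exp(x)$ for $i$ and $a\exp(y)$ for $g$, both rounded up to multiples of $\eta/q$. By Lemma~\ref{lem:confine}, one of these two roots gets $e$. Hence $x\le h_i(y)$ or $y\le h_g(x)$. These two regions cover the square $[0,L]^2$, so the integrals of the positive parts of $h_i$ and $h_g$ add up to at least $L^2$. It follows that
\begin{equation}\label{eq:area}
\int_0^L(h_i(y)-y)\,dy+\int_0^L(h_g(y)-y)\,dy\ge-\ln^2K .
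\end{equation}
Discard the sizes below $a$ and substitute $s=a\exp(y)$ in the density of $\nu$. This gives
\[\E\big[u_{o(e)}^2\psi_e\big]\ge\frac c2\int_0^L\Big(u_i^2\exp(h_i(y)-y)+u_g^2\exp(h_g(y)-y)\Big)\,dy .\]
For all real $v,v'$ we have
\[u_i^2\exp(v)+u_g^2\exp(v')\ge2u_iu_g\exp\big(\tfrac{v+v'}2\big)\ge u_iu_g(2+v+v').\]
So~\eqref{eq:area} and~\eqref{eq:L} yield
\[\E\big[u_{o(e)}^2\psi_e\big]\ge\frac c2\,u_iu_g\,(2L-\ln^2K)\ge(1-\varepsilon)u_iu_g\,\mu .\]
As $\mu\le\eta\le\varepsilon z_j$, we have $D_j\mu\ge2(1-2\varepsilon)z_j$. The selection is independent of $t^0$, so summing over the active tasks gives
\begin{equation}\label{eq:mean}
\E[\Psi]\ge Z\sum_iu_i^2+(1-3\varepsilon)Z\sum_{i<g}2u_iu_g\ge(1-3\varepsilon)ZU^2 .
\end{equation}

It remains to discard the unbalanced outcomes. The total size of the selected tasks of level $j$ with owner $i$ and rival $g$ is a sum of $D_j$ independent variables in $[0,\eta]$. For large $q$ its mean is at most $D_j(\mu+\eta/q)/2\le(1-\varepsilon/2)z_j$, and hence its variance is at most $\eta z_j$. By Chebyshev's inequality and a union bound, the selected set is unbalanced with probability at most
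\[\frac{4k^2(J+1)}{\varepsilon^2z_J}\,\eta .\]
The total size $\Sigma$ of all selected tasks has mean and variance at most $k^2Z$, and $\Psi\le U^2(kZ+K\Sigma)$ by~\eqref{eq:psi}. So $\E[\Psi^2]$ is bounded independently of $\eta$. By the Cauchy--Schwarz inequality, the unbalanced outcomes contribute $O(\sqrt\eta)$ to~\eqref{eq:mean}. This is at most $\varepsilon$ if $\eta$ is small enough. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{sec:stable}

There are at most $d$ selected tasks, so it suffices to consider the task $e$ at one fixed position in the list of one pool. Let $j$ be its level, $i$ its owner and $g$ its rival. Let $W$ be the set of all other selected tasks, and let $Q$ be the set of tasks in the pool of $e$ that are owned by $i$ and are not in $W$.

Condition on $i$, on $W$, on the owners of all pool tasks, and on all sizes outside $Q$. Then $e$ is uniform in $Q$, and the sizes $s=(s_f)_{f\in Q}$ are independent samples from $\nu_q$, independent of $e$. If the selected set is balanced, then so is $W$. Also, $|Q|\ge q/3$ with probability tending to $1$. We may therefore assume both, and show that $e$ is stable with conditional probability tending to $1$. All estimates will be uniform over the conditioning.

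The box $\B=\{r\in\B_{i,j}:r_e=0\}$ is determined by the conditioning. It has at most $d$ coordinates, none of them in $Q$. We write $V(r;s)$ and $\theta_f(r;s)$ for the functions of root $i$ when $r$ is added to her row and the sizes on $Q$ are $s$. Lemma~\ref{lem:confine} gives the following, for every $s$.
\begin{quote}
$(*)$ Suppose that $i$ adds to her row a vector of $\B$ and any costs on at most three tasks of $Q$. Then every task of $Q$ goes to $i$ or $g$, and both have load below $H$.
\end{quote}

Let $\hat s$ be an independent copy of $s$. For $A\subseteq Q$, let $s^A$ agree with $\hat s$ on $A$ and with $s$ elsewhere; we say that the sizes in $A$ have been \emph{resampled}. For $f\in Q$ define
\[\Delta_f(r)=\theta_f(r;s)-\theta_f(r;s^{\{f\}})\qquad(r\in\B).\]
Steps 1--3 show that $\Delta_f$ is almost constant on $\B$ for most $f$. Step 4 deduces stability.

Let $(e_1,e_2,e_3)$ be a uniformly random triple of distinct tasks of $Q$, independent of $s$ and $\hat s$. For two random functions of $r\in\B$, the symbol $\approx$ means that the supremum of their absolute difference tends to $0$ in probability.

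\paragraph{Step 1: resampling one task hardly moves the threshold of another.}
For each of the four choices of $C\subseteq\{e_2,e_3\}$ we show
\begin{equation}\label{eq:step1}
\theta_{e_1}(r+H\one_C;s)\approx\theta_{e_1}(r+H\one_C;s^{\{e_2\}}).
\end{equation}
Fix $r\in\B$ and $x\in[0,H]$. Let $i$ add $r+H\one_C+x\one_{e_1}$ to her row, and compare the two instances with sizes $s$ and $s^{\{e_2\}}$.

First, $e_2$ almost always goes to the same root in both. If $e_2\in C$, it goes to $g$ in both, by $(*)$. If $e_2\notin C$, the first instance does not depend on the choice of $e_2$. By $(*)$, root $g$ gets at most $H\sqrt q$ tasks of size above $1/\sqrt q$. So she gets $e_2$ with probability at most
\[\nu\big((0,1/\sqrt q\,]\big)+\frac{H\sqrt q}{|Q|-2}=o(1).\]
The same bound holds in the second instance, because $(e_1,e_2,e_3,s^{\{e_2\}})$ has the same law as $(e_1,e_2,e_3,s)$.

Next, condition on the triple and on all of $s$ except $s_{e_1}$ and $s_{e_2}$. Root $g$ faces the same payments $\pi$ in both instances. For $Y\subseteq\{e_1,e_2\}$, let $m(Y)$ be the minimum, over bundles $S$ with $S\cap\{e_1,e_2\}=Y$, of her cost for $S\setminus Y$ minus $\pi(S)$. These four values are now fixed. In each instance, the part $Y$ of $\{e_1,e_2\}$ that she gets minimizes $m(Y)$ plus the total size of $Y$. Suppose she gets some $Y\subseteq\{e_2\}$ in one instance and $Y\cup\{e_1\}$ in the other. The two optimality conditions then force
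\[s_{e_1}=m(Y)-m(Y\cup\{e_1\}).\]
There are two choices of $Y$, so the probability of this is at most twice the largest atom of $\nu_q$.

By $(*)$, root $i$ gets $e_1$ exactly when $g$ does not. So the probability that $i$ gets $e_1$ in just one of the two instances is $o(1)$, uniformly in $r$ and $x$. This event occurs whenever $x$ lies strictly between the two sides of~\eqref{eq:step1}. Integrating over $x\in[0,H]$, their expected absolute difference is $o(1)$, uniformly in $r$. Both sides are $1$-Lipschitz in each coordinate of $r$. For every precision, $\B$ has a net whose size is bounded in terms of $d$, $H$ and that precision. A union bound over the net proves~\eqref{eq:step1}.

Permuting the triple, or resampling some of its sizes, preserves the joint law of the triple and the sizes. So~\eqref{eq:step1} also holds with the roles of the three tasks permuted, and when the sizes of $e_1$ or $e_3$ have already been resampled on both sides.

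\paragraph{Step 2: the effects of three resamplings add up.}
Let
\[P(r;s)=V(r+H\one_{\{e_1,e_2,e_3\}};s)-V(r;s).\]
By telescoping,
\[P(r;s)=\theta_{e_1}(r;s)+\theta_{e_2}(r+H\one_{e_1};s)+\theta_{e_3}(r+H\one_{\{e_1,e_2\}};s),\]
and the analogous identity holds for every order of the three tasks. Resample their sizes one after another. When it is the turn of $f$, let $A$ be the set already resampled, and expand $P$ with $f$ first. Step 1, applied to the last two terms, gives
\[P(r;s^A)-P(r;s^{A\cup\{f\}})\approx\theta_f(r;s^A)-\theta_f(r;s^{A\cup\{f\}}).\]
By Step 1 again, we may undo the resampling of $A$ in both terms on the right, which leaves $\Delta_f(r)$. Adding the three relations, we obtain
\begin{equation}\label{eq:step2}
\Delta_{e_1}+\Delta_{e_2}+\Delta_{e_3}\approx G,\qquad\text{where }G(r)=P(r;s)-P(r;s^{\{e_1,e_2,e_3\}}).
\end{equation}
The slopes of $V$ lie in $\{0,1\}$, so $G$ is $2$-Lipschitz in each coordinate.

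\paragraph{Step 3: most $\Delta_f$ are almost constant.}
Call $f\in Q$ \emph{sensitive} if $|\Delta_f(r)-\Delta_f(0)|>\delta/2$ for some $r\in\B$. Put $\gamma=\delta/(60d)$, and let $\|\cdot\|$ be the supremum norm on $\B$. Every $\Delta_f$ is bounded by $H$ in absolute value and is $2$-Lipschitz in each coordinate. Partition all such functions into $M$ classes of diameter at most $\gamma$, by rounding their values on a net. The number $M$ depends only on $d$, $H$ and $\gamma$.

Suppose that $\Delta_{e_1},\Delta_{e_2},\Delta_{e_3}$ lie in one class and that $\|\Delta_{e_1}+\Delta_{e_2}+\Delta_{e_3}-G\|\le\gamma$. Then $\|3\Delta_{e_1}-G\|\le3\gamma$. The function $\Delta_{e_1}$ is a signed sum of four values of $V$. So on an axis-parallel segment it has at most five linear pieces, each with an integer slope. On a piece of length $h$ and slope $\sigma\ne0$, comparison with $G$ gives
\[3|\sigma|h\le2h+6\gamma\le2|\sigma|h+6\gamma .\]
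Thus $\Delta_{e_1}$ changes by at most $6\gamma$ on each piece. Every point of $\B$ is reached from $0$ along at most $d$ axis-parallel segments in $\B$. Hence $|\Delta_{e_1}(r)-\Delta_{e_1}(0)|\le30d\gamma=\delta/2$ for all $r$, and $e_1$ is not sensitive.

By~\eqref{eq:step2}, the probability that $e_1,e_2,e_3$ are all sensitive and in one class therefore tends to $0$. Given $s$ and $\hat s$, let $\lambda$ be the fraction of sensitive tasks in $Q$, and split it among the classes as $\lambda=\lambda_1+\dots+\lambda_M$. Three independent uniform tasks are all sensitive and in one class with probability $\lambda_1^3+\dots+\lambda_M^3\ge\lambda^3/M^2$. Requiring them to be distinct lowers this probability by at most $3/|Q|$. So $\E[\lambda^3]\to0$, and
\[\Pr[e\text{ is sensitive}]=\E[\lambda]\to0 .\]

\paragraph{Step 4: stability.}
Suppose that $e$ is not sensitive and that $\hat s_e\le\delta/(2K)$. By~\eqref{eq:psi}, we have $\theta_e(0;s^{\{e\}})\le\delta/2$. Since $\theta_e(0;s)=\psi_e$, this gives $\Delta_e(0)\ge\psi_e-\delta/2$. Thresholds are nonnegative, so for every $r\in\B$,
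\[\theta_e(r;s)\ge\Delta_e(r)\ge\Delta_e(0)-\delta/2\ge\psi_e-\delta .\]
Thus $e$ is stable. Whether $e$ is stable depends only on $e$ and $s$, and $\hat s_e$ is independent of these. Hence
\[\Pr[e\text{ is not stable}]\cdot\nu_q\big((0,\tfrac{\delta}{2K}]\big)\le\Pr[e\text{ is sensitive}].\]
The second factor on the left converges to $\nu\big((0,\frac{\delta}{2K}]\big)>0$, and the right side tends to $0$ by Step 3. This proves the lemma. \qed

\end{document}
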